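# Distributed Newton Steps with $O(d)$ Communication Attain the Cubic Newton Rate When Few Directions Are Flat

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of $O(d)$-size messages are needed to find a second-order stationary point of a nonconvex distributed problem, when only the global Hessian is Lipschitz. The C2EDEN method of Liu, Chen, Luo and Lui takes $O(d+\sqrt d\,\epsilon^{-3/2})$ rounds, and later work gives $O(d+d^{1/3}\epsilon^{-3/2})$ for first-order points. We show that the leading term is governed by the Hessian eigenvalues near zero. If at most $k+\rho t$ eigenvalues lie in each interval $[-t,t]$, a deterministic method takes
$$O\big(d+(1+k^2/d)^{1/3}\epsilon^{-3/2}+\rho\,\epsilon^{-1}\log^4 d\big)$$
rounds. Every objective qualifies with $(k,\rho)=(d,0)$. After a random quadratic perturbation of size $\sigma$, every objective qualifies with $k=\tilde O(\sqrt d)$ with high probability. The bound then becomes $\tilde O(d+\epsilon^{-3/2}+d/(\sigma\epsilon))$, whose leading term is that of cubic Newton with exact Hessians.

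## 1 Introduction

A server and $n$ clients cooperate to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where only client $i$ can access $f_i$. The Hessian of $f$ is $L$-Lipschitz, and the initial gap is $\Delta$.

Accelerated gradient methods reach an $\epsilon$-stationary point in $O(\epsilon^{-7/4})$ rounds if the gradient is also Lipschitz [11]. Cubic Newton needs only $O(\sqrt L\Delta\epsilon^{-3/2})$ rounds [15], but its messages have $d^2$ entries. The question is how close one can come to this rate with messages of size $O(d)$. Three lines of work bear on it.

- **Reusing a stale Hessian.** C2EDEN [12] sends one Hessian column per round and takes lazy cubic steps [7]. Its main theorem gives an $(\epsilon,\sqrt{dL\epsilon})$-second-order stationary point in $O(d+\sqrt{dL}\,\Delta\epsilon^{-3/2})$ rounds.
- **Accelerating between refreshes.** Adil et al. [1] lowered $\sqrt d$ to $d^{1/3}$ for first-order points, up to logarithms. Chen et al. [5] and Mokhtari and Patitucci [14] obtained this rate without logarithms. These methods can be run with $O(d)$-size messages. Wu et al. [22] proved that $d^{1/3}$ is optimal in the worst case for gradient queries.
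- **Using structure.** Better bounds hold for a known sparsity pattern [14], and for Hessians with few *large* eigenvalues [8, 13]. Neither helps with a dense Hessian whose eigenvalues are mostly of order one.

We use the opposite end of the spectrum. Say that $f$ has *profile* $(k,\rho)$ if its Hessians have at most $k+\rho t$ eigenvalues in $[-t,t]$ for all $t$. The flat directions are unknown and may rotate with $x$. We propose the FLAt-Tracking distributEd Newton (FLATEN) method, which has the following guarantees.

- In **column mode**, clients send gradients and Hessian-vector products and use $O(d)$ memory, as in C2EDEN. The factor $d^{1/3}$ becomes $(1+k)^{1/3}$.
- In **block mode**, clients also keep a copy of the server's Hessian model. The factor becomes $(1+k^2/d)^{1/3}$, which is constant for $k\le\sqrt d$. No method based on gradient queries can match this (Remark 3.8).
- The case $k\approx\sqrt d$ is typical in the sense of smoothed analysis [20]. For an **arbitrary** objective with a small random quadratic added, the two factors are $\tilde O(d^{1/6})$ and $\tilde O(1)$.

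The last point comes from a dimension count. Symmetric matrices of nullity $k$ have codimension $k(k+1)/2$ [21]. A generic $d$-parameter family of Hessians therefore has nullity at most $\sqrt{2d}$ everywhere, and a square block of that size fits in one message.

**Table 1.** Rounds with $O(d)$-size messages. We treat $L,\Delta,\sigma$ as constants and omit an additive $d$. The column for general $f$ omits $\rho\epsilon^{-1}\log^4d$ for FLATEN, and the next column omits logarithms.

| Method | General $f$ | Perturbed $f$ | Curvature tolerance (perturbed $f$) | Client memory |
|---|---|---|---|---|
| C2EDEN [12] | $d^{1/2}\epsilon^{-3/2}$ | $d^{1/2}\epsilon^{-3/2}$ | $\sqrt{d\epsilon}$ | $O(d)$ |
| NALEN [5] | $d^{1/3}\epsilon^{-3/2}$ | $d^{1/3}\epsilon^{-3/2}$ | none | $O(d)$ |
| FLATEN, column | $(1+k)^{1/3}\epsilon^{-3/2}$ | $d^{1/6}\epsilon^{-3/2}+d/\epsilon$ | $d^{1/3}\sqrt\epsilon$ | $O(d)$ |
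| FLATEN, block | $(1+k^2/d)^{1/3}\epsilon^{-3/2}$ | $\epsilon^{-3/2}+d/\epsilon$ | $\sqrt\epsilon$ | $O(d^2\log d)$ |

The rate $d^{1/3}\epsilon^{-3/2}$ beats $\epsilon^{-7/4}$ when $d<\epsilon^{-3/4}$. Both of our bounds for perturbed objectives are polynomially smaller throughout the interior of that range. We do not improve the worst-case exponent: at $(k,\rho)=(d,0)$ we recover $d^{1/3}$.

**Paper Organization.** Section 2 fixes the setting. Section 3 describes and analyzes the method. Section 4 discusses limitations.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and assume $d\ge2$. For symmetric $A$, let $|A|=(A^2)^{1/2}$. Let $\mathbb 1_t(A)$ be the spectral projector of $A$ for $[-t,t]$, and let $\nu(A,t)$ be its rank. The notation $\pm A\preceq M$ means $-M\preceq A\preceq M$. Constants in $O(\cdot)$ are absolute.

In one *round*, the server broadcasts $O(d)$ reals and each client returns $O(d)$ reals. Our replies are linear in $f_i$, and the server uses only their average. The assumptions are those of [12].

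**Assumption 2.1.** Each $f_i$ is twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2.2.** We have $f(x_0)-\inf f\le\Delta<\infty$.

With $g=\nabla f(x)$ and $H=\nabla^2f(x)$, Assumption 2.1 gives [15]
$$\|\nabla f(x+s)-g-Hs\|\le\tfrac L2\|s\|^2,\qquad f(x+s)\le f(x)+g^\top s+\tfrac12s^\top Hs+\tfrac L6\|s\|^3. \tag{1}$$

**Definition 2.3.** A point $x$ is an $(\epsilon,\zeta)$-second-order stationary point if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\zeta I$.

**Definition 2.4.** A pair $(k,\rho)\in[0,d]\times[0,\infty)$ is a *profile* of $f$ if $\nu(\nabla^2f(x),t)\le k+\rho t$ for all $t\ge0$ and all $x$ with $f(x)\le f(x_0)$.

The pair $(d,0)$ is always a profile. If $f$ is $\mu$-strongly convex in some $d-k$ of its variables, then $(k,d/\mu)$ is a profile by eigenvalue interlacing.

We use the scales
$$\gamma=\sqrt{L\epsilon},\qquad R=\sqrt{\epsilon/L},\qquad N=\frac{\Delta}{\epsilon R}=\sqrt L\,\Delta\,\epsilon^{-3/2}.$$
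They satisfy $\gamma=LR$ and $\epsilon=\gamma R$.

## 3 Algorithm and Main Results

We describe the method, then analyze it for a general objective and for a perturbed one.

### 3.1 The FLATEN Method

The server keeps a model $B$ of the current Hessian $H$. It maintains the *relative* error bound
$$\pm(H-B)\preceq\tfrac14M,\qquad M=|B|+\delta I. \tag{2}$$

Two observations make this cheap. First, a drift of size $\theta$ does little harm among eigenvalues much larger than $\theta$, so only the flatter columns need refreshing. Second, coupling of size $\theta$ to an eigenvalue $\Lambda$ shifts a small eigenvalue by about $\theta^2/\Lambda$. Rows with $\Lambda>\theta^2/\delta$ can therefore be skipped as well. We apply both observations at every dyadic scale.

Fix an integer $1\le T\le d$. Put $\delta=T^2\gamma/3$ and $J=\lceil2\log_2d\rceil$. For $0\le j\le J$, put
$$\theta_j=2^j\delta,\qquad \alpha_j=\frac1{4j+200},\qquad r_j=\frac{\alpha_j^2\theta_j}{L},\qquad \Lambda_j=\begin{cases}\infty&\text{in column mode},\\ \theta_j^2/\delta&\text{in block mode}.\end{cases}$$
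Level $j$ stores an anchor $a_j$, a symmetric matrix $B_j$ and a projector $Q_j$.

> **Algorithm 1: Track$(x)$**
>
> On the first call, let $j^*=J$. On later calls, let $j^*$ be the largest $j$ with $\|x-a_j\|>r_j$, or $-1$ if there is none. For $j=j^*,\dots,0$, set $a_j=x$ and *rebuild* level $j$:
>
> 1. If $j=J$, collect $B_J=\nabla^2f(x)$ and set $Q_J=I$.
> 2. If $j<J$, set $Q_j=Q_{j+1}\mathbb 1_{\Lambda_j}(B_{j+1})$ and $P_j=Q_{j+1}\mathbb 1_{\theta_j}(B_{j+1})$. Collect $Q_j\nabla^2f(x)P_j$. With $F=Q_j(\nabla^2f(x)-B_{j+1})Q_j$, set
> $$B_j=B_{j+1}+FP_j+P_jF-P_jFP_j.$$
>
> Return $B_0$.

The update uses $F$ only through $FP_j$, which the collected block determines. On the first call $F=0$, so only level $J$ communicates.

Let $p_j$ and $q_j$ be the ranks of $P_j$ and $Q_j$. In column mode $Q_j=I$, and the server requests $p_j$ Hessian-vector products. In block mode, the server broadcasts every averaged block, so each client can run Algorithm 1 itself and compute the same orthonormal bases. A client then returns a $q_j\times p_j$ array. In both modes a rebuild takes $O(1+p_jq_j/d)$ rounds for $j<J$, and $O(d)$ rounds for $j=J$.

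The outer method uses $M$ as a preconditioner. Put $\beta=\gamma/6$ and $D=\epsilon R/1296$.

> **Algorithm 2: FLATEN$(x_0,T)$**
>
> Set $x=x_0$ and repeat:
>
> 1. Set $B=\mathrm{Track}(x)$ and $M=|B|+\delta I$. Collect $g=\nabla f(x)$. Write $H=\nabla^2f(x)$, $A=H+\beta I$ and
> $$c(s)=g^\top s+\tfrac12s^\top Hs+\tfrac L3\|s\|^3.$$
> 2. Let $\mathcal K=\operatorname{span}\{(M^{-1}A)^iM^{-1}g:0\le i\le T\}$. Let $u$ be a unit eigenvector for $\lambda_{\min}(B)$. Using $T+2$ Hessian-vector products, find a minimizer $s$ of $c$ over $\mathcal V=\mathcal K+\operatorname{span}\{u\}$.
> 3. If $c(s)>-D$, collect all of $H$.
>    - If $H\succeq-\frac12d^{1/3}\gamma I$, **output** $x+\bar s$, where $\bar s$ minimizes $\|g+H\bar s\|$ over $\|\bar s\|\le R/2$.
>    - Otherwise replace $s$ by a minimizer of $c$ over $\mathbb R^d$.
> 4. Set $x\leftarrow x+s$.

Several ingredients are borrowed. Sending a Hessian by columns is from [12]. Preconditioning with roughly $|B|+\delta I$, and balancing its refresh cost against an accelerated inner loop, is from [1]. Cubic steps on Krylov spaces are from [4]. The matrix update is the block Powell symmetric Broyden formula [18]. Dyadic refresh schedules are used in interior point methods [10], and reserving Newton's method for a few slow modes goes back at least to [19]. The new parts are the tracker with its relative error bound, and its connection to the spectrum of a perturbed Hessian.

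### 3.2 Convergence Analysis

#### 3.2.1 The Analysis of the Tracker

Rebuilding a level also rebuilds all lower levels. Thus level $j$ was always computed from the currently stored level $j+1$, and $\|a_j-a_{j+1}\|\le r_{j+1}$. Downward induction gives three further facts for $j<J$:

- The ranges of $P_j$, $Q_j$ and $Q_{j+1}$ are nested in this order.
- The difference $B_j-B_{j+1}$ is supported on the range of $Q_j$.
- Both $P_j$ and $Q_j$ commute with $B_{j+1}$, and $Q_j$ commutes with $B_j$.

We first bound the error on the range of $Q_j$.

**Lemma 3.1.** If $\|x-a_j\|\le r_j$ and $v=Q_jv$, then
$$\|Q_j(\nabla^2f(x)-B_j)v\|\le\alpha_j\|B_jv\|+2\alpha_j^2\theta_j\|v\|. \tag{3}$$
Moreover, $\|B_j-B_{j+1}\|\le2\alpha_j\theta_j$ for $j<J$.

*Proof.* We use downward induction. For $j=J$, the left side is at most $Lr_J\|v\|=\alpha_J^2\theta_J\|v\|$.

Let $j<J$, and let $F$ be the matrix from the last rebuild of level $j$. Apply (3) for level $j+1$ at $a_j$. Since $\alpha_{j+1}+4\alpha_{j+1}^2\le\alpha_j$, every $v=Q_jv$ satisfies
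$$\|Fv\|\le\alpha_{j+1}\|B_{j+1}v\|+4\alpha_{j+1}^2\theta_j\|v\|\le\alpha_j\max\{\|B_{j+1}v\|,\ \theta_j\|v\|\}. \tag{4}$$
Hence $\|FP_j\|\le\alpha_j\theta_j$. The update equals $FP_j+P_jF(I-P_j)$, which proves the second claim.

Put $\Pi=Q_j-P_j$. The update gives
$$Q_j(\nabla^2f(a_j)-B_j)Q_j=\Pi F\Pi,\qquad \Pi B_j=B_{j+1}\Pi+\Pi FP_j.$$
Also $\|B_{j+1}\Pi v\|\ge\theta_j\|\Pi v\|$. By (4),
$$\|\Pi F\Pi v\|\le\alpha_j\|B_{j+1}\Pi v\|\le\alpha_j\|B_jv\|+\alpha_j^2\theta_j\|v\|.$$
Moving from $a_j$ to $x$ adds at most $Lr_j\|v\|=\alpha_j^2\theta_j\|v\|$. ∎

The next lemma shows that the skipped rows do no harm. Its case $j=0$ is (2).

**Lemma 3.2.** If $\|x-a_i\|\le r_i$ for all $i\ge j$, then
$$\pm(\nabla^2f(x)-B_j)\preceq\tfrac14(|B_j|+\theta_jI).$$

*Proof.* Put $E=\nabla^2f(x)-B_j$ and $E_i=Q_i(\nabla^2f(x)-B_i)Q_i$ for $i\ge j$. Since $Q_i$ commutes with $B_i$, inequality (3) gives, for every $v$,
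$$\|E_iv\|\le\alpha_i\big(\|B_iv\|+\tfrac14\theta_i\|v\|\big). \tag{5}$$
Thus $E_i^2\preceq2\alpha_i^2(B_i^2+\theta_i^2I/16)$. The square root is operator monotone, so
$$\pm E_i\preceq|E_i|\preceq\sqrt2\,\alpha_i\big(|B_i|+\tfrac14\theta_iI\big). \tag{6}$$
In column mode $E=E_j$, and we are done.

For block mode, write $[z]^2=z^\top(|B_j|+\theta_jI)z$. Fix $z$ and put $z_i=Q_iz$ and $w_i=z_{i+1}-z_i$. For $j\le i<J$, the matrix $B_j-B_{i+1}$ is supported on the range of $Q_i$. Hence $B_j$ commutes with $Q_i$, and
$$[z]^2=[z_j]^2+\sum_{i=j}^{J-1}[w_i]^2.$$
On the range of $Q_{i+1}-Q_i$, the matrices $B_j$ and $B_{i+1}$ agree, and their eigenvalues exceed $\Lambda_i\ge\theta_i$ in absolute value. Telescoping therefore gives
$$z^\top Ez=z_j^\top E_jz_j+\sum_{i=j}^{J-1}\big(w_i^\top E_{i+1}w_i+2w_i^\top E_{i+1}z_i\big).$$
By (6),
$$|z_j^\top E_jz_j|\le\sqrt2\,\alpha_j[z_j]^2,\qquad |w_i^\top E_{i+1}w_i|\le2\sqrt2\,\alpha_{i+1}[w_i]^2.$$

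For the cross terms, Lemma 3.1 gives $\|B_j-B_{i+1}\|\le4\alpha_0\theta_i\le\theta_i/2$. It follows that $\|B_jQ_i\|\le2\Lambda_i$, and so $\|B_jz_i\|^2\le2\Lambda_i\,z_i^\top|B_j|z_i$. We also have $\theta_i^2=\Lambda_i\delta\le\Lambda_i\theta_j$. By (5) and Cauchy–Schwarz,
$$\|E_{i+1}z_i\|\le\alpha_{i+1}\big(\|B_jz_i\|+\theta_i\|z_i\|\big)\le\alpha_{i+1}\sqrt{3\Lambda_i}\,[z_i].$$
Since $\|w_i\|\le[w_i]/\sqrt{\Lambda_i}$, we get $|w_i^\top E_{i+1}z_i|\le\sqrt3\,\alpha_{i+1}[w_i][z]$.

Finally, $2\sqrt2+2\sqrt3<7$ and $\sum_i\alpha_i^2\le1/(16\cdot49)$. Therefore
$$|z^\top Ez|\le7[z]\Big(\alpha_j[z_j]+\sum_i\alpha_{i+1}[w_i]\Big)\le7\Big(\sum_i\alpha_i^2\Big)^{1/2}[z]^2\le\tfrac14[z]^2.\qquad∎$$

We now count the communication. Define
$$\kappa=k\ \text{ in column mode},\qquad \kappa=k^2/d\ \text{ in block mode}.$$

**Lemma 3.3.** Let $(k,\rho)$ be a profile of $f$. Suppose Track is called on points of $\{f\le f(x_0)\}$ whose consecutive distances sum to $S$. Then the number of rounds it uses is
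$$O\Big(d+LS\Big(\frac{1+\kappa}{\delta}+\rho\log^4d\Big)\Big).$$

*Proof.* The first call costs $O(d)$ rounds. Afterwards, $j^*=i$ occurs at most $S/r_i$ times. Since $r_{i+1}\ge1.5\,r_i$, level $j$ is rebuilt at most $3S/r_j=O(LS(j+1)^2/\theta_j)$ more times. As $2^J\ge d^2$, these rebuilds of level $J$ cost $O(LS/\delta)$ rounds.

When level $j<J$ is rebuilt at $x$, Lemma 3.2 holds for level $j+1$ at $x$. The maps $b\mapsto b\pm(|b|+\theta_{j+1})/4$ are increasing. By Weyl's monotonicity theorem, each eigenvalue of $\nabla^2f(x)$ lies between the two images of the corresponding eigenvalue of $B_{j+1}$. Hence $\nu(B_{j+1},t)\le\nu(\nabla^2f(x),2t)$ for $t\ge\theta_j$, and
$$p_j\le k+2\rho\theta_j,\qquad q_j\le\min\{d,\ k+2\rho\Lambda_j\}\quad\text{(the latter in block mode)}.$$
This gives
$$\frac{p_jq_j}{d}\le\kappa+2\rho\theta_j+\xi_j,$$
where $\xi_j=0$ in column mode and $\xi_j=\frac kd\min\{d,2\rho\theta_j^2/\delta\}$ in block mode.

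It remains to sum over $j<J$. We have
$$\sum_j\frac{(j+1)^2}{\theta_j}(1+\kappa+2\rho\theta_j)=O\Big(\frac{1+\kappa}\delta+\rho\log^3d\Big).$$
The sequence $\min\{d/\theta_j,2\rho\theta_j/\delta\}$ is at most $\sqrt{2d\rho/\delta}$ and decays geometrically on both sides of its peak. Thus, in block mode,
$$\sum_j\frac{(j+1)^2}{\theta_j}\,\xi_j=O\Big(\log^2d\,\sqrt{\kappa\rho/\delta}\Big)=O\Big(\frac\kappa\delta+\rho\log^4d\Big).\qquad∎$$

#### 3.2.2 The Analysis for a General Objective

We next show that a failed subspace step certifies a nearby approximate stationary point.

**Lemma 3.4.** Suppose (2) holds, and $c>-D$ on a subspace $\mathcal V$ containing $\mathcal K$ and $u$. Then:

1. $A$ is positive definite on $\mathcal V$.
2. $H\succeq-\frac12T^2\gamma I$ and $H+3\delta I\succeq\frac34M$.
3. Some $s$ satisfies $\|s\|\le R/2$ and $\|g+Hs\|\le\epsilon/2$.

*Proof.* Let $\phi(s)=g^\top s+\frac12s^\top As$ and $r=R/6$. Then $Lr=\beta$ and $D=\beta r^2/6$. For $\|s\|\le r$,
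$$c(s)\le\phi(s)-\tfrac\beta6\|s\|^2.$$
So, within $\mathcal V$, we have $\phi>0$ on the sphere of radius $r$ and $\phi>-D$ on the ball. Adding $\phi(s)$ and $\phi(-s)$ on the sphere proves claim 1. Since $\phi$ is convex on $\mathcal V$ and $\phi(0)=0$, it follows that
$$\{s\in\mathcal V:\phi(s)\le0\}\subseteq\{\|s\|<r\},\qquad \min_{\mathcal V}\phi>-D. \tag{7}$$

If $\lambda_{\min}(B)\le-\delta$, then (2) gives $u^\top Hu\le-\delta/2\le-\beta$, which contradicts claim 1. Hence $B\succeq-\delta I$, and so $B+3\delta I\succeq M$ and $B-M/4\succeq-\frac32\delta I$. Together with $H\succeq B-M/4$, these prove claim 2.

For claim 3, assume $g\ne0$. Put $\hat g=M^{-1/2}g$ and $\hat A=M^{-1/2}AM^{-1/2}$. By (2) and $\beta\le\delta$, we have $\hat A\preceq\frac54I$. Let $C$ be the compression of $\hat A$ to
$$M^{1/2}\mathcal K=\operatorname{span}\{\hat A^i\hat g:0\le i\le T\}.$$
Then $0\prec C\preceq2I$, and $C^i\hat g=\hat A^i\hat g$ for $i\le T$. By (7),
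$$\hat g^\top C^{-1}\hat g=-2\min_{\mathcal K}\phi<2D.$$

Take the classical Chebyshev residual polynomial $\pi$ of degree $T$, defined by
$$\pi(2\sin^2\vartheta)=\frac{\sin((2T+1)\vartheta)}{(2T+1)\sin\vartheta}.$$
It has $\pi(0)=1$. On $[0,2]$ it satisfies $|\pi(t)|\le1$ and $t\pi(t)^2\le1/(2T^2)$. Set
$$s_1=M^{-1/2}C^{-1}(\pi(C)-I)\hat g\in\mathcal K.$$
Then $\phi(s_1)=\frac12\hat g^\top C^{-1}(\pi(C)^2-I)\hat g\le0$, so $\|s_1\|<R/6$ by (7). Since $(\pi(t)-1)/t$ has degree $T-1$, the residual $y=g+As_1$ equals $M^{1/2}\pi(C)\hat g$. Therefore $y^\top M^{-1}y\le D/T^2$.

Now set $s_2=-(H+3\delta I)^{-1}y$. Claim 2 and $M\succeq\delta I$ give
$$(3\delta\|s_2\|)^2\le16\,\delta\,y^\top M^{-1}y\le\frac{16\,\delta D}{T^2}=\frac{\epsilon^2}{243}.$$
Since $3\delta\ge\gamma$, we also get $\|s_2\|\le R/15$. The vector $s=s_1+s_2$ thus has $\|s\|\le R/2$ and
$$\|g+Hs\|=\|\beta s_1+3\delta s_2\|\le\frac\epsilon{36}+\frac\epsilon{15}\le\frac\epsilon2.\qquad∎$$

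We can now state the main result.

**Theorem 3.5.** Under Assumptions 2.1 and 2.2, FLATEN outputs an $\big(\epsilon,\ \min\{T^2,d^{1/3}\}\sqrt{L\epsilon}\big)$-second-order stationary point. For every profile $(k,\rho)$ of $f$, the number of rounds is
$$O\Big(d+\Big(T+\frac\kappa{T^2}\Big)\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{\rho L\Delta\log^4d}{\epsilon}\Big). \tag{8}$$
In particular, $T=\max\{1,\lceil\kappa^{1/3}\rceil\}$ gives
$$O\Big(d+(1+\kappa)^{1/3}\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{\rho L\Delta\log^4d}{\epsilon}\Big), \tag{9}$$
where $\kappa=k$ in column mode and $\kappa=k^2/d$ in block mode.

*Proof.* Suppose line 3 collects $H$ and does not stop. Put $h=d^{1/3}\gamma/2$, so that $\lambda_{\min}(H)<-h$. Evaluate $c$ at a bottom eigenvector of length $h/L$ whose inner product with $g$ is nonpositive. This gives
$$\min c\le-\frac{h^3}{6L^2}=-\frac{d\epsilon R}{48}\le-dD.$$
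So every step taken has $c(s)\le-D$. By (1),
$$f(x)-f(x+s)\ge-c(s)+\tfrac L6\|s\|^3\ge\frac{\epsilon}{1296}\max\{R,\|s\|\}.$$
The iterates therefore stay in $\{f\le f(x_0)\}$. There are at most $1296N$ steps, and their total length is $S\le1296\Delta/\epsilon$.

Outside Track, lines 1 and 2 cost $O(T(N+1))$ rounds in total. Line 3 collects $H$ at most $1+1296N/d$ times, which costs $O(d+N)$ rounds. Lemma 3.3, with $LS/\delta=O(N/T^2)$, accounts for the remaining terms of (8).

At the last iteration, Lemmas 3.2 and 3.4 apply. By (1),
$$\|\nabla f(x+\bar s)\|\le\epsilon/2+LR^2/8\le\epsilon.$$
Claim 2 of Lemma 3.4 and the stopping test give $H\succeq-\frac12\min\{T^2,d^{1/3}\}\gamma I$. Moving by $\bar s$ changes the Hessian by at most $\gamma/2$. ∎

**Remark 3.6 (the cubic Newton rate).** If $k\le\sqrt d$, block mode with $T=1$ deterministically finds an $(\epsilon,\sqrt{L\epsilon})$-second-order stationary point. Its leading term is $O(\sqrt L\Delta\epsilon^{-3/2})$, with no dimension factor and no logarithm.

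**Remark 3.7 (unknown profile).** At any moment, the proof bounds the rounds used so far by (8) with $\Delta$ replaced by $\Delta'=\sum(-c(s)+L\|s\|^3/6)$, summed over the steps taken. The server knows $\Delta'$.

Fix a large absolute constant $C_0$ and start with $T=1$. Whenever the current run exceeds $C_0(d+T\Delta'/(\epsilon R))$ rounds, double $T$ and restart at the current point. No restart occurs once $T\ge\kappa^{1/3}+\rho\gamma\log^4d$ for some profile. This attains (9) for all profiles at once, with $d\log d$ in place of the additive $d$ and curvature tolerance at most $d^{1/3}\sqrt{L\epsilon}$.

**Remark 3.8 (comparison with gradient methods).** Wu et al. [22, Theorem 3.1] prove the following, for an absolute constant $C_1$. Let $N$ be large and $k\ge C_1\log(2+N)$. On $\mathbb R^k$, under our assumptions, any randomized algorithm needs $\Omega(\min\{k^{1/3}N,N^{3/2}\})$ value and gradient queries to find an $\epsilon$-stationary point with probability $2/3$.

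For $\rho>0$, add $\frac{d}{2\rho}\|z\|^2$ to their instances, where $z\in\mathbb R^{d-k}$ consists of new variables. The result has profile $(k,\rho)$ and is equally hard. For $k\le N^{3/2}$, the leading term of column mode thus has the order of this lower bound, although the bound is stated for gradients rather than Hessian-vector products.

Now take $k=\lfloor\sqrt d\rfloor$, $N\ge d$ and $\rho$ small, subject to the condition on $k$ above. Every method using $O(1)$ gradient queries per round needs $\Omega(d^{1/6}N)$ rounds, while block mode needs $O(N)$.

#### 3.2.3 The Analysis for a Perturbed Objective

Let $G$ be a GOE matrix. It is symmetric with independent centered Gaussian entries on and above the diagonal, of variance $2/d$ on the diagonal and $1/d$ off it. We use the standard bound [6]
$$\Pr(\|G\|>2+\tau)\le2e^{-d\tau^2/4}. \tag{10}$$

The iterates depend on $G$, so we must control the Hessian at all points at once. This requires an eigenvalue count whose failure probability is exponentially small in $d$. Related counts appear in [2, 16]. We prove the version we need by the loop-equation moment method, which was used for $\beta$-ensembles in [3].

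**Lemma 3.9.** Let $W$ be a fixed symmetric matrix and let $p\ge d$ be an integer. With probability at least $1-de^{-2p}$, for all $t\ge0$,
$$\nu(W+G,t)=O\Big(\sqrt{p/d}\,\log d\cdot(\sqrt p+dt)\Big).$$

*Proof.* The claim is trivial for $p>d^2$ or $t>1$. Let $\mathcal T$ be the set of powers of two in $[\sqrt p/d,1]$, so that $|\mathcal T|\le1+\log_2d\le d$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $W+G$. Define
$$Y(t)=(W+G-\mathrm itI)^{-1},\qquad m(t)=\operatorname{tr}Y(t),\qquad b=\max_{t\in\mathcal T}\big(\mathbb E|m(t)|^{2p}\big)^{1/(2p)}.$$
Fix a maximizing $t$ and drop it from the notation. Since $\sum_a|\lambda_a-\mathrm it|^{-2}=\operatorname{Im}m/t$, we have $m\neq0$ and
$$|\operatorname{tr}Y^2|\le|m|/t,\qquad |\operatorname{tr}Y^3|\le|m|/t^2,\qquad|\operatorname{tr}Y\bar Y^2|\le|m|/t^2. \tag{11}$$

Let $G'$ be an independent copy of $G$. Gaussian integration by parts says that $\mathbb E\operatorname{tr}(GX)=\mathbb E\operatorname{tr}(G'\,\partial_{G'}X)$ for a smooth matrix function $X(G)$ with bounded derivatives. For fixed complex symmetric $U,V$,
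$$\mathbb E\operatorname{tr}(G'UG'V)=\frac{\operatorname{tr}U\operatorname{tr}V+\operatorname{tr}UV}{d},\qquad \mathbb E[\operatorname{tr}(G'U)\operatorname{tr}(G'V)]=\frac{2\operatorname{tr}UV}{d}.$$
Take $X=Y\Phi$ with $\Phi=m^{p-2}\bar m^p$, and use $\partial_{G'}Y=-YG'Y$. We obtain
$$-d\,\mathbb E[\Phi\operatorname{tr}GY]=\mathbb E\Big[\Phi\Big(m^2+\operatorname{tr}Y^2+2(p-2)\frac{\operatorname{tr}Y^3}{m}+2p\frac{\operatorname{tr}Y\bar Y^2}{\bar m}\Big)\Big].$$
Put $\Sigma=\sum_a(\lambda_a^2+t^2)^{-1/2}$, so that $|\operatorname{tr}GY|\le\|G\|\Sigma$. Since $\Phi m^2=|m|^{2p}$, the bounds (11) give
$$\mathbb E|m|^{2p}\le\mathbb E\Big[|m|^{2p-2}\Big(\frac{|m|}t+\frac{4p}{t^2}+d\|G\|\Sigma\Big)\Big]. \tag{12}$$

We bound $\Sigma$ by grouping the eigenvalues. One with $|\lambda_a|>1$ contributes at most $1$. For any other, take the least $s\in\mathcal T$ with $s\ge\max\{t,|\lambda_a|\}$. Its contribution is at most $2/s\le4s/(\lambda_a^2+s^2)$. Hence
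$$\Sigma\le d+4\sum_{s\in\mathcal T}|m(s)|.$$

By (10), we have $(\mathbb E\|G\|^{2p})^{1/(2p)}\le\Gamma$ for some $1\le\Gamma=O(\sqrt{p/d})$. Apply Hölder's inequality to (12), and use $1/t\le d/\sqrt p$. This yields
$$b^2\le db+4d^2+d\,\Gamma\,(d+4|\mathcal T|b),$$
so $b=O(\Gamma d\log d)$.

By Markov's inequality, with probability at least $1-de^{-2p}$ we have $|m(s)|\le eb$ for all $s\in\mathcal T$. On this event,
$$\nu(W+G,s)\le2s\operatorname{Im}m(s)\le2ebs.$$
For each $t\in[0,1]$, some $s\in\mathcal T$ satisfies $t\le s\le2(t+\sqrt p/d)$. This completes the proof. ∎

**Theorem 3.10.** Let $f$ satisfy Assumptions 2.1 and 2.2, let $\sigma>0$, and put
$$f_\sigma(x)=f(x)+\frac\sigma2(x-x_0)^\top(4I+G)(x-x_0),\qquad \ell=\ln\Big(3+3dL\sqrt{\Delta/\sigma^3}\Big).$$
With probability at least $1-3e^{-d/4}$, the following hold for all $\epsilon>0$ and every split of $f_\sigma$ into twice differentiable local functions.

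1. Block mode with $T=1$ finds an $(\epsilon,\sqrt{L\epsilon})$-second-order stationary point of $f_\sigma$, and the number of rounds is
$$\tilde O\Big(d+\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{dL\Delta}{\sigma\epsilon}\Big).$$
2. Column mode with $T=\lceil d^{1/6}\rceil$ finds an $(\epsilon,d^{1/3}\sqrt{L\epsilon})$-second-order stationary point of $f_\sigma$, and the number of rounds is
$$\tilde O\Big(d+\frac{d^{1/6}\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{dL\Delta}{\sigma\epsilon}\Big).$$

Here $\tilde O$ hides powers of $\ell$ and $\log d$. The method is told neither $\sigma$ nor $G$.

*Proof.* By (10), we have $\|G\|\le3$ except with probability $2e^{-d/4}$. On this event, $f_\sigma(x)\ge f(x)+\frac\sigma2\|x-x_0\|^2$. So $f_\sigma$ satisfies both assumptions with the same $L$ and $\Delta$. Its initial sublevel set lies in the ball of radius $\sqrt{2\Delta/\sigma}$ around $x_0$.

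This ball has a deterministic $\sigma/(dL)$-net with at most $e^{d\ell}$ points. At each net point $y$, apply Lemma 3.9 with $W_y=\nabla^2f(y)/\sigma+4I$ and $p=\lceil d\ell\rceil$. The total failure probability is at most $de^{-d\ell}\le e^{-d/4}$.

If $\|x-y\|\le\sigma/(dL)$, Weyl's inequality gives
$$\nu(\nabla^2f_\sigma(x),t)\le\nu\big(W_y+G,\ t/\sigma+1/d\big).$$
Hence $f_\sigma$ has a profile with
$$k=O(\sqrt d\,\ell\log d),\qquad \rho=O(d\sqrt\ell\,\log d/\sigma).$$
Substituting into (8) proves both claims. ∎

**Remark 3.11.** The perturbation may vanish with $\epsilon$. The term $dL\Delta/(\sigma\epsilon)$ is at most $d^{1/3}N$ once $\sigma\ge d^{2/3}\sqrt{L\epsilon}$, and at most $N$ once $\sigma\ge d\sqrt{L\epsilon}$. As usual in smoothed analysis, the guarantee concerns $f_\sigma$ and not $f$.

## 4 Conclusion

Under the assumptions of C2EDEN, the leading term of the round complexity is controlled by the number of flat directions of the Hessian. Our bound is never worse than the previous best rate $O(d+d^{1/3}\epsilon^{-3/2})$. It has the leading term of cubic Newton when $O(\sqrt d)$ directions are flat. Up to logarithms, a small random quadratic puts any objective in this case.

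We have optimized communication only. The server computes eigendecompositions, so its arithmetic cost can exceed that of C2EDEN. In block mode the clients do the same, and may compute several Hessian-vector products per round. We have not addressed the local superlinear theorem of [12]. We leave open whether $(k^2/d)^{1/3}$ is optimal for linear messages, and whether it can be reached with $O(d)$ client memory.
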